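# The Value of Recall in Repeated Nudging

Claude

*Autonomous unpublished manuscript*

We study repeated nudging when users' baseline engagement changes over time in an unknown way. In the model of Kalvit and Singhvi (2025), nudges of $K$ types decay with age, expire after $M$ rounds, and can be regenerated at a cost. A fully informed platform gains nothing by returning to a nudge it has left. Its optimal policy is also the same whether nudges age with the calendar or with use. An additive baseline preserves both facts, but we show that it overturns both for a platform that must learn. We determine the minimax regret, up to logarithmic factors, for every $M$ and all $2\le K\le T$. For fixed $K$ and large $M$, it is $\sqrt T$ when nudges age with use, $T^{5/8}$ when they age with the calendar, and $T^{2/3}$ when old nudges are never recalled. The exponent $5/8$ arises from comparing a durable nudge with a short-lived one. Our algorithm needs no knowledge of the decay curves, and our lower bounds hold even when they are known.

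*Key words:* Repeated Nudging, Seasonality, Recall, Minimax Regret

## 1. Introduction

Engagement on a digital platform moves for many reasons unrelated to the messages it sends. School holidays affect an education app, and weather affects a fitness app. When the response to a nudge falls, the platform cannot immediately tell whether the nudge has gone stale or the week is slow.

Kalvit and Singhvi (2025), henceforth KS, model the first explanation. Each nudge loses effectiveness as it ages, and the platform can pay to design a fresh one. KS show that regenerating a single type at a fixed interval is optimal up to a constant. They learn this cycle with regret $\tilde O(\sqrt{KMT})$ when the decay is unknown.

Two simplifications accompany their analysis. The first is a restriction to *no-recall* policies, which discard a nudge on leaving it. The second is the observation that their results hold whether age counts elapsed rounds or past uses.

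We add the second explanation to their model and ask:

> *If an unknown time-varying baseline is added to every reward, how much regret is unavoidable, and is it still harmless to discard old nudges?*

The baseline affects all policies equally, so it leaves the optimal policy unchanged. It does, however, confound comparisons between dates. A platform can remove the confounding by keeping two nudges alive and randomizing between them. But under calendar ageing, the idle nudge keeps using up a life that has already been paid for. The regret is determined by this tradeoff.

### 1.1. Contributions

- *Minimax regret in three settings:* Theorems 1 and 2 establish the following rates up to logarithmic factors.

| Setting | Rate $\Phi$ |
|---|---|
| Usage ageing, recall allowed | $\sqrt{KT}$ |
| **Calendar ageing, recall allowed** | $\max\big\{\min(\sqrt{KMT},\,K^{2/5}T^{3/5}),\ \min(\sqrt{MT},\,T^{5/8})\big\}$ |
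| No recall, either form of ageing | $\min(\sqrt{KMT},\,K^{1/3}T^{2/3})$ |

- *A polynomial value of recall:* The middle row uses the ageing rule of KS and is our main result. Recall is worthless for planning, yet it reduces regret from $T^{2/3}$ to $T^{5/8}$. None of the rates exceeds the $\sqrt{KMT}$ guarantee that KS obtain without a baseline.

- *Exact comparisons between cycles:* We give three unbiased experiments for comparing two regeneration cycles under calendar ageing. At accuracy $\varepsilon$, their costs per unit of information have product $\varepsilon$, so one of them costs at most $\varepsilon^{1/3}$. A counting argument shows that no policy does better in the worst case.

## 2. Literature Review

Our work draws on bandit learning and on the design of experiments over time.

**Bandits:** Greenewald et al. (2017) and Krishnamurthy et al. (2018) remove an action-independent baseline by randomizing in every round, and obtain $\sqrt T$ regret. Randomization carries no additional cost in their models. With a fixed cost per switch, adversarial bandits have regret $\tilde\Theta(K^{1/3}T^{2/3})$ (Arora et al. 2012, Dekel et al. 2014). Rouyer et al. (2021) and Amir et al. (2022) obtain gap-dependent bounds with switching costs when the means drift but their differences are fixed.

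The closest technical antecedent is Dekel et al. (2014). We use their multi-scale random walk and their bound on the information gained per switch. Our no-recall rate is an analogue of theirs. With recall, however, there is no fixed price per switch. The price depends on which arms the policy keeps alive, and determining it is the new part of our lower bound. Rotting bandits (Levine et al. 2017, Seznec et al. 2020) also distinguish decay with use from decay with time, but have no regeneration.

**Experiments over time:** Bojinov et al. (2023) optimize switchback experiments under carryover. Basse et al. (2023) and Sadeghi et al. (2021) estimate habituation and novelty effects from multiple units or cohorts. These papers concern estimation error. We have a single stream of observations and charge each experiment for the reward it forgoes.

**Outline of the Paper.** §3 states the model and §4 treats complete information. §5.1 gives the lower bounds, and §5.2 gives the experiments and the algorithm. All proofs are in the appendices.

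## 3. Model and Problem Formulation

**Notation.** We write $[n]=\{1,\dots,n\}$ and $L=\log(2T)$. The relation $a\lesssim b$ means $a\le Cb$ for an absolute constant $C$. We write $Z\sim\mathrm{subG}(v)$ if $\mathbb E e^{\theta Z}\le e^{v\theta^2/2}$ for all real $\theta$.

Fix integers $M\ge1$ and $2\le K\le T$. Type $\kappa\in[K]$ has a mean $\mu_\kappa\in[0,1]$, a cost $c_\kappa\in[0,\mu_\kappa]$, and a non-increasing kernel $g_\kappa:\{0,\dots,M-1\}\to[0,1]$ with $g_\kappa(0)=1$. An arm (a nudge) of type $\kappa$ and age $j$ has net reward
$$\varphi_\kappa(j)=\mu_\kappa g_\kappa(j)-c_\kappa\mathbb 1\{j=0\}\in[0,1].$$

In each round the platform either *launches* a new arm, pulling it at age $0$, or pulls an old arm of age below $M$. Under *calendar ageing*, age is the number of rounds since launch. Under *usage ageing*, it is the number of earlier pulls.

If the arm pulled in round $t$ has net reward $\varphi_t$, the platform observes
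$$r_t=b_t+\varphi_t+\xi_t. \tag{1}$$
The *baseline* $b\in[-1,1]^T$ is arbitrary, unknown, and fixed before play. The noises $\xi_t\sim\mathrm{subG}(1)$ are independent of each other and of the policy's randomization. Calendar ageing with $b\equiv0$ is the model of KS, with rewards and noise normalized.

**Definition 1 (No-Recall Policy).** *A policy is no-recall if it pulls each arm only in consecutive rounds.*

The two forms of ageing coincide for such policies, which include the learning algorithms proposed by KS. Their formal definition also forbids returning to a *type*. We do not impose that condition.

Let $\mathrm{OPT}_T$ be the maximum of $\sum_t\varphi_t$ over action sequences. Every policy collects $\sum_t b_t$, so the regret is
$$\mathfrak R(T)=\mathrm{OPT}_T-\sum_{t\in[T]}\varphi_t .$$

## 4. Cycles Under Complete Information

A *cycle* $x=(\kappa,m)$ launches an arm of type $\kappa$ and pulls it at ages $0,\dots,m-1$. Its *length* is $m$ and its *rate* is
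$$\bar\mu(x)=\frac1m\sum_{j<m}\varphi_\kappa(j).$$
For $N\le M$, let $\lambda_N$ be the best rate among cycles of length at most $N$. Given $N$, put $\Delta(x)=\lambda_N-\bar\mu(x)$, and call $\lambda_N-\varphi_t$ the *loss* of round $t$.

**Lemma 1 (Loss of a Partly Used Arm).** *Under either form of ageing:*

1. $\lambda_M\le\lambda_N+1/N$.
2. *If an arm of type $\kappa$ is pulled only at ages below $m\le N$, its total loss lies in $[0,\ 1+m\Delta(\kappa,m)]$. Every subset of its pulls has loss at least $-1$.*
3. $\lambda_MT-1\le \mathrm{OPT}_T\le\lambda_MT$.

Part 3 is essentially Theorem 1 of KS. Part 2 makes recall affordable: skipping any set of ages in a cycle adds at most one unit of loss. The proof is in §A.

## 5. Regret Minimization Under an Unknown Baseline

### 5.1. Statistical Complexity

**Theorem 1 (Lower Bounds).** *There is an absolute constant $c>0$ such that, in each of the three settings, every policy has an instance with*
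$$\mathbb E[\mathfrak R(T)]\ge c\,\Phi/L^{3/2}-2 .$$
*This holds even if the policy knows the kernels and costs, and even if it may withhold the nudge and observe $b_t+\xi_t$.*

The proof is in §B. It uses arms that keep their full value for a fixed *shelf life* and are then worthless. Identifying the best type requires many changes of type. We show that changes beyond those of ordinary regeneration waste shelf life. The term $K^{2/5}T^{3/5}$ comes from $K$ equal shelf lives of $(T/K)^{1/5}$. The term $T^{5/8}$ comes from two unequal shelf lives, $T^{1/4}$ and $T^{1/8}$.

### 5.2. A Comparison-Based Approach for Learning the Best Cycle

From here on, set $\varepsilon=\Phi/T\in[\sqrt{K/T},1]$ and $N=\min\{M,\lfloor1/\varepsilon\rfloor\}$. We use only cycles of length at most $N$. By Lemma 1, this forgoes at most $2\varepsilon$ per round.

#### 5.2.1. Comparing Two Cycles

Let $x$ and $y$ have lengths $m\ge n$, and put
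$$D=\bar\mu(x)-\bar\mu(y),\qquad G=\max\{\Delta(x),\Delta(y)\}.$$
Let $X$ be one cycle $x$. Let $Y$ be $\lfloor m/n\rfloor$ consecutive cycles $y$, with total length $h\in(m/2,m]$.

The blocks $X$ and $Y$ generally have different lengths, so their averages involve different baseline terms. We instead compare the orders $XY$ and $YX$, which occupy the same rounds. Let $p_u$ and $q_u$ be their respective net rewards in round $u\in[m+h]$. Passing from $XY$ to $YX$ delays $X$ by $h$ rounds and advances $Y$ by $m$ rounds. Hence $\sum_u u(q_u-p_u)=hm\bar\mu(x)-mh\bar\mu(y)$, or
$$D=\sum_{u=1}^{m+h}w_u(q_u-p_u),\qquad w_u=\frac{u}{mh}\le\frac3m. \tag{2}$$
This is the interchange identity behind the scheduling rule of Smith (1956). We use it as an estimator.

We consider four experiments, specified fully in §C.

- **Crossover:** Toss one coin to choose between $XY$ and $YX$.
- **Background:** Keep an arm of $x$ alive. Every $n$ rounds, toss a coin to choose between using it and playing a complete cycle $y$.
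- **Overlay:** Keep two arms alive at the ages compared in (2), and toss a coin in every round.
- **Shuffle:** Interleave $X$ and $Y$ uniformly at random.

**Proposition 1 (Unbiased Comparisons).** *For every baseline and starting round, each experiment returns a statistic $Z$ with $Z-D\sim\mathrm{subG}(C_1v)$ and has total loss at most $C_1\ell$. Here $C_1$ is an absolute constant, and $v$ and $\ell$ are as follows.*

| Experiment | Requires | $v$ | $\ell$ | Price |
|---|---|---|---|---|
| Crossover | nothing | $1$ | $mG$ | $m\varepsilon$ |
| Background | recall, calendar ageing | $n/m$ | $1+mG$ | $n/m$ |
| Overlay | recall, calendar ageing | $1/m$ | $(m/n)(1+mG)$ | $1/n$ |
| Shuffle | recall, usage ageing | $1/m$ | $mG$ | $\varepsilon$ |

The last column defines the *price* of an experiment. Lemma 4 shows that each comparison made by our algorithm loses $O(L\varepsilon^{-2})$ times its price. The first three prices satisfy
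$$(m\varepsilon)\cdot\frac nm\cdot\frac1n=\varepsilon. \tag{3}$$
The cheapest therefore costs at most $\varepsilon^{1/3}$. When $m\le2n$, the cheaper of Crossover and Overlay costs at most $\sqrt{2\varepsilon}$.

The routine $\mathtt{Compare}(x,y,\eta)$ repeats the cheapest available experiment. Let $\bar Z_i$ be the mean of its first $i$ outputs, and let $\mathtt{rad}_i=\sqrt{C_0vL/i}$ for a large absolute constant $C_0$. The routine returns $\bar Z_i$ at the first $i$ for which
$$\mathtt{rad}_i\le\max\{|\bar Z_i|,\eta\}/101 .$$
If $x$ is shorter than $y$, it exchanges them and negates the result.

#### 5.2.2. Searching Over Types and Lengths

A *scale* is a nonempty set of lengths $I=[2^i,2^{i+1})\cap[N]$.

---

**Algorithm 1: Scale-Wise Elimination**

**Input:** $K$, $M$, $T$, and the setting.

**Initialize:** Activate every scale $I$. Give it an arbitrary *champion* cycle $x_I$ with length in $I$.

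**For** $\eta=1,\frac12,\frac14,\dots$, as long as $\eta\ge\varepsilon$:

1. *Within scales.* In each active scale $I$, scoring a cycle $y$ means calling $\mathtt{Compare}(y,x_I,\eta)$. For each type $\kappa$, let $l$ and $r$ start as the endpoints of $I$.
   - While $r-l\ge3$, put $d=\lfloor(r-l)/3\rfloor$ and score $(\kappa,l+d)$ and $(\kappa,r-d)$. If the first score is at least the second, set $r\leftarrow r-d$. Otherwise set $l\leftarrow l+d$.
   - Score the remaining lengths $l,\dots,r$.

   After searching all types, replace $x_I$ by the highest-scoring cycle.
2. *Across scales.* Fix one active champion $x_0$. Score each active champion by $\mathtt{Compare}(x_I,x_0,\eta)$. Deactivate the scales whose score is more than $\eta$ below the highest.

**Finally,** repeat any active champion. Stop whenever round $T$ is completed.

---

**Dynamics.** Types compete only against cycles of similar length, where comparisons are cheap. Only the champions take part in the expensive comparisons across scales. This is why $K$ does not multiply $T^{5/8}$. Step 1 is a noisy ternary search in the spirit of Agarwal et al. (2011).

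**Theorem 2 (Regret Bound for Algorithm 1).** *In each of the three settings, for all means, costs, kernels and baselines,*
$$\mathbb E[\mathfrak R(T)]\lesssim\Phi L^4 .$$

The proof is in §D.

**Effect of the maximum life:** For $K\le T^{1/16}$, the calendar rate has four regimes. It is $\sqrt{KMT}$ up to $M=(T/K)^{1/5}$, and then stays at $K^{2/5}T^{3/5}$ up to $M=K^{4/5}T^{1/5}$. It grows again as $\sqrt{MT}$ up to $M=T^{1/4}$, and equals $T^{5/8}$ thereafter. For larger $K$, only the first two regimes occur.

## 6. Concluding Remarks

Under a moving baseline, an old nudge is useful as a concurrent control. Keeping it is essentially free if it ages with use, and costly but worthwhile if it ages with the calendar. The hardest comparisons are between nudges of very different durability.

Our bounds leave a polylogarithmic gap, and we have not tested the algorithm numerically. We also do not determine the rate for a single type, or for a baseline that multiplies the nudge effect. The latter would change the optimal policy itself.

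## A. Complete Information: Proof of Lemma 1

*Part 1.* For $m>N$, monotonicity gives
$$\bar\mu(\kappa,m)\le\frac1N\sum_{j<N}\mu_\kappa g_\kappa(j)=\bar\mu(\kappa,N)+\frac{c_\kappa}{N}.$$

*Part 2.* The $i$-th pull of an arm occurs at age at least $i-1$. An arm pulled $u\le N$ times therefore earns at most $u\bar\mu(\kappa,u)\le u\lambda_N$, so its loss is nonnegative.

The ages $j<m$ with $\mu_\kappa g_\kappa(j)>\lambda_N$ form an initial segment, say of length $k$. If $k\ge1$, then
$$\sum_{j<m}(\varphi_\kappa(j)-\lambda_N)^+\le\sum_{j<k}(\mu_\kappa g_\kappa(j)-\lambda_N)=c_\kappa-k\Delta(\kappa,k)\le1 .$$
If $k=0$, the left side is zero. In both cases it follows that $\sum_{j<m}(\lambda_N-\varphi_\kappa(j))^+\le1+m\Delta(\kappa,m)$. Each age is used at most once, so these two inequalities give the remaining claims.

*Part 3.* Apply Part 2 with $N=M$. Every arm has nonnegative loss. Repeating the best cycle incurs loss only on the last, incomplete cycle, and that loss is at most $1$. □

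## B. Lower Bound: Proof of Theorem 1

### B.1. The Instances

Fix $2\le K'\le K$ and shelf lives $m_1,\dots,m_{K'}\in[M]$. In the *null instance*, each type $\kappa\le K'$ has
$$c_\kappa=\tfrac14,\qquad \mu_\kappa=\tfrac14\left(1+1/m_\kappa\right),\qquad g_\kappa(j)=\mathbb 1\{j<m_\kappa\}.$$
All other types have zero mean and cost. Thus $\lambda_M=1/4$. *Alternative* $\kappa\le K'$ raises $\mu_\kappa$ by $\delta\in(0,1/2]$, and has $\lambda_M=1/4+\delta$. The kernels and costs are the same in all these instances, and the noise is standard Gaussian.

A pull is *useful* if its type $\kappa$ is at most $K'$ and its age is below $m_\kappa$. Every other round, including one in which the nudge is withheld, is *blank*. A *visit* to $\kappa$ is a maximal interval of rounds consisting of useful type-$\kappa$ pulls.

Let $N_\kappa$ count the useful type-$\kappa$ pulls, $V_\kappa$ the visits to $\kappa$, and $B$ the blank rounds. Put $V=\sum_\kappa V_\kappa$. For each launched arm $a$ of type at most $K'$, let $m_a$ be its shelf life and $u_a$ its number of useful pulls. Define the *waste*
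$$Q=B+\sum_a\left(1-u_a/m_a\right).$$
Every term is nonnegative. Under the null, arm $a$ earns $u_a/4-(1-u_a/m_a)/4$. Consequently,
$$\lambda_MT-\sum_t\varphi_t=\begin{cases}Q/4&\text{under the null,}\\ Q/4+\delta(T-N_\kappa)&\text{under alternative }\kappa.\end{cases} \tag{4}$$

For the baseline we use the walk of Dekel et al. (2014). Let $H=\lfloor\log_2T\rfloor+1$, and let $\rho(t)$ be $t$ with its lowest nonzero binary digit set to zero. Define
$$W_0=0,\qquad W_t=W_{\rho(t)}+\zeta_t,\qquad \zeta_t\overset{\text{iid}}{\sim}\mathcal N\big(0,(3H)^{-2}\big).$$
Each $W_t$ is a sum of at most $H$ increments. Each round lies in at most $H$ of the intervals $(\rho(t),t]$, because there are at most $H$ possible lengths and intervals of equal length are disjoint. Moreover,
$$\mathbb P\big(\max_t|W_t|>1\big)\le2Te^{-9H/2}\le1/T .$$

Fix a policy, and let $R$ be $2$ plus its worst-case expected regret. Clipping $W$ to $[-1,1]$ gives an admissible baseline. The quantity (4) lies in $[0,T]$ and exceeds the regret by at most $1$. Hence, *with the unclipped baseline $W$, its expectation is at most $R$ in each instance*. We use the unclipped baseline below. Write $\mathbb P_0$ and $\mathbb P_\kappa$ for the resulting laws. In particular, $\mathbb E_0Q\le4R$.

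### B.2. Learning Requires Visits

The next lemma adapts the information argument of Dekel et al. (2014).

**Lemma 2 (Required Visits).** *Under either form of ageing, if $R\le T/10$, then*
$$\mathbb E_0V\ge\frac{K'T^2}{1250H^3R^2}.$$

*Proof.* Take $\delta=5R/T$. By (4), $\mathbb E_\kappa N_\kappa\ge4T/5$ for each $\kappa\le K'$.

Treat the observation noise as part of the policy's randomization. The actions are then determined by that randomization and the past values of $O_t=W_t+\varphi_t$. Set $O_0=\varphi_0=0$. Given the past and the action, $O_t$ is Gaussian with mean $O_{\rho(t)}+\varphi_t-\varphi_{\rho(t)}$ and variance $(3H)^{-2}$.

Let $\chi_t$ indicate a useful type-$\kappa$ pull, with $\chi_0=0$. The conditional means under $\mathbb P_0$ and $\mathbb P_\kappa$ differ by $\delta(\chi_t-\chi_{\rho(t)})$. The sequence $\chi$ changes at most $2V_\kappa$ times, so this difference is nonzero for at most $2HV_\kappa$ rounds. The chain rule gives
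$$\mathrm{KL}(\mathbb P_0,\mathbb P_\kappa)\le9\delta^2H^3\,\mathbb E_0V_\kappa .$$
Using $\sum_\kappa N_\kappa\le T$, $K'\ge2$, and the Pinsker and Jensen inequalities, we obtain
$$\frac45\le\frac1{K'}\sum_\kappa\frac{\mathbb E_\kappa N_\kappa}{T}\le\frac12+\sqrt{\frac{9\delta^2H^3\,\mathbb E_0V}{2K'}} .$$
Rearranging proves the claim. □

### B.3. Visits Require Waste

**Lemma 3 (Affordable Visits).** *The following hold on every sample path.*

1. *With all shelf lives equal to $m$ and no recall, $V\le T/m+Q$.*
2. *With all shelf lives equal to $m$ and calendar ageing, $V\le T/m+2mQ$.*
3. *With $K'=2$, $m_1=n^2$, $m_2=n$ and calendar ageing, $V\le1+2T/n^2+9nQ$.*

*Proof.* Summing $1=u_a/m+(1-u_a/m)$ over arms shows that at most $T/m+Q$ arms of shelf life $m$ are launched.

*Part 1.* Without recall, every visit begins with a launch.

*Part 2.* Call the $m_a$ consecutive rounds beginning with the launch of $a$ its *window*. Exactly $m_a-u_a$ of them are unused by $a$, counting any that fall after $T$. The useful pulls of $a$ therefore form at most $1+m-u_a$ intervals. Summing over arms gives $V\le T/m+Q+mQ$.

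*Part 3.* At most $T/n^2+Q$ visits to type 1 begin with a launch. Every other visit to type 1 begins with an old arm $a$. Call the interval between such a visit and the previous type-1 visit a *gap*. The gap lies in the window of $a$ and is unused by $a$. Since gaps are disjoint, their total length is at most
$$\sum_{a\text{ of type }1}(n^2-u_a)\le n^2Q .$$
So at most $nQ$ gaps have length $n$ or more.

Now consider a gap shorter than $n$. Its first round is either blank or a useful pull of a type-2 arm $a'$. In the second case, the window of $a'$ meets the gap and is longer than it. The window therefore contains a round adjacent to the gap. That round is a type-1 pull, so it is unused by $a'$. Each round is adjacent to at most two gaps, so the number of short gaps is at most
$$B+2\sum_{a'\text{ of type }2}(n-u_{a'})\le2nQ .$$
Altogether, $V_1\le T/n^2+4nQ$.

Finally, a visit to type 2 either starts in round 1, follows a blank round, or follows a visit to type 1. Hence $V_2\le1+Q+V_1$, and the claim follows. □

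### B.4. Completing the Proof

If $R>T/10$, we are done, since $\Phi\le T$. Otherwise, let $m\le T$ be the longest shelf life. Lemmas 2 and 3 give
$$\frac{K'T^2}{1250H^3R^2}\le\frac{3T}{m}+36qR,$$
where $q=1$, $q=m$ and $q=\sqrt m$ in the three parts of Lemma 3, respectively. One of the two terms on the right is at least half the left side. Therefore
$$R\gtrsim H^{-3/2}\min\left\{\sqrt{K'mT},\ (K'T^2/q)^{1/3}\right\}. \tag{5}$$

*No recall.* Use Part 1 with $K'=K$ and $m=\min\{M,T\}$. The minimum in (5) equals $\Phi$.

*Calendar ageing.* Use Part 2 with $K'=K$ and $m=\min\{M,\lfloor(T/K)^{1/5}\rfloor\}$. The minimum in (5) is at least $\frac12\min(\sqrt{KMT},K^{2/5}T^{3/5})$. Alternatively, use Part 3 with $n=\lfloor\min(\sqrt M,T^{1/8})\rfloor$. The minimum is then at least $\frac12\min(\sqrt{MT},T^{5/8})$. Take the better of the two bounds.

*Usage ageing.* Take $K'=K$ and all shelf lives equal to $1$. Lemma 2 and $V\le T$ give $R\gtrsim H^{-3/2}\sqrt{KT}$. □

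## C. The Experiments: Proof of Proposition 1

Each experiment uses its own fresh arms. Its schedule depends only on its own randomization. A *sign* is an independent uniform element of $\{-1,+1\}$.

**Fact 1 (Bounded Linear Statistics).** *Let $Z=\sum_t\alpha_tr_t$, where the coefficients and the schedule depend only on the randomization. If $\sum_t|\alpha_t|\le A$ surely, then $Z-\mathbb EZ\sim\mathrm{subG}(5A^2)$.*

Indeed, given the randomization, the noise contribution is $\mathrm{subG}(A^2)$. The remaining contribution lies in $[-2A,2A]$, so Hoeffding's lemma applies to it.

**Crossover.** Draw a sign $s$. Play $XY$ if $s=1$ and $YX$ otherwise, and return $Z=-2s\sum_uw_ur_u$, numbering rounds from the start of the experiment. The baseline cancels on averaging over $s$, so $\mathbb EZ=D$ by (2). Since $\sum_uw_u\le6$, Fact 1 gives variance proxy $O(1)$. The loss is $m\Delta(x)+h\Delta(y)\le2mG$. No arm is recalled.

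**Window sums.** The next two experiments share a building block. A *window sum* of length $d$ is an expression
$$\sum_{j<d}\omega_j\big[\varphi_\kappa(a+j)-\varphi_{\kappa'}(a'+j)\big],$$
in which each of the two runs of ages belongs to cycle $x$ or to cycle $y$. Call it *playable* if either

- $a\ne a'$ and both are positive, or
- $d=1$ and $\min(a,a')=0$.

To estimate a playable sum, set a start time after $\max(a,a')$ preparatory rounds. Launch each arm whose starting age is positive so that it reaches that age at the start time. These launches fall in distinct rounds. In the other preparatory rounds, pull the older arm.

Then, for $j=0,\dots,d-1$, draw a sign $s_j$. Pull the first arm if $s_j=1$ and the second otherwise, launching it if its age is to be $0$. Record $2s_j\omega_j$ times the observed reward.

Under calendar ageing, the ages do not depend on earlier signs. The recorded terms are therefore independent, and their sum is unbiased for the window sum. At most two arms are used, so the loss is at most $2(1+mG)$ by Lemma 1.

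*Every window sum splits into at most five playable sums, of total length at most $2d$, with weights taken from the original ones.* To see this, first split off the term $j=0$ if $\min(a,a')=0$. Any remainder has positive starting ages, and is playable unless they are equal. If both equal $a\ge1$, add and subtract $\varphi_{\kappa'}(a-1+j)$. This gives two sums with starting ages $(a,a-1)$ and $(a-1,a)$. They are playable if $a\ge2$. If $a=1$, split off the first term of each.

**Overlay.** Cut $[m+h]$ just before every launch in $XY$ or $YX$. This writes (2) as $O(m/n)$ window sums. Split these into playable sums, estimate them one after another, and add the results.

The total is unbiased for $D$. It consists of at most $2(m+h)\le4m$ independent terms, each with weight at most $3/m$. By Fact 1, its variance proxy is $O(1/m)$. The loss is $O((m/n)(1+mG))$.

**Background.** Write $x=(\kappa,m)$, $y=(\kappa',n)$ and $k=\lfloor(m-1)/n\rfloor$. Launch an arm of type $\kappa$, and divide the next $kn$ rounds into $k$ slots of length $n$. In slot $i$, draw a sign $s_i$. If $s_i=1$, pull that arm throughout the slot. Otherwise play one complete cycle $y$.

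Let $S_i$ be the total reward observed in slot $i$, and put $Z_1=\frac2m\sum_is_iS_i$. Then
$$\mathbb EZ_1=\frac1m\sum_{j=1}^{kn}\big(\varphi_\kappa(j)-\bar\mu(y)\big).$$
The slots contribute independent terms, so the variance proxy is $O(kn^2/m^2)=O(n/m)$.

The missing ages form the set $J=\{0\}\cup\{kn+1,\dots,m-1\}$, and $|J|\le n$. Draw $a$ uniformly from $J$ and $a'$ uniformly from $\{0,\dots,n-1\}$. Using fresh arms, let $Z_2$ estimate the length-one window sum $\frac{|J|}m[\varphi_\kappa(a)-\varphi_{\kappa'}(a')]$. Then
$$\mathbb EZ_2=\frac1m\sum_{j\in J}\big(\varphi_\kappa(j)-\bar\mu(y)\big).$$
The statistic $Z_2$ is independent of $Z_1$, and Fact 1 applies to it with $A=4n/m$. Hence $Z=Z_1+Z_2$ has mean $D$ and variance proxy $O(n/m)$.

The complete cycles $y$ lose at most $kn\Delta(y)\le mG$. There are $O(1)$ other arms, each losing at most $1+mG$.

**Shuffle.** Choose a uniformly random $m$-element subset $S$ of the next $m+h$ rounds. Play $X$ on $S$ and $Y$ on its complement. Under usage ageing, both blocks retain their net rewards.

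Let $Z$ be the average observation on $S$ minus the average on its complement. With $\bar b$ the mean baseline over these rounds,
$$Z-D=\Big(\frac1m+\frac1h\Big)\Big(\sum_{t\in S}b_t-m\bar b\Big)+\text{noise}.$$
A centered sum of $m$ draws without replacement from numbers in $[-1,1]$ is $\mathrm{subG}(m)$ (Hoeffding 1963, §6). Given $S$, the noise is $\mathrm{subG}(1/m+1/h)$. The variance proxy is thus $O(1/m)$, and the loss is at most $2mG$. □

## D. Regret Analysis of Algorithm 1

For the analysis, let the phases run to completion even after round $T$, with zero baseline and noise in the extra rounds.

There are $O(L)$ phases and $O(L)$ scales. Each ternary step has $d\ge(r-l)/5$, so each search takes $O(L)$ steps. In total, Step 1 makes $O(KL^3)$ calls to $\mathtt{Compare}$ and Step 2 makes $O(L^2)$.

Let the *clean event* $E$ be that $|\bar Z_i-D|\le\mathtt{rad}_i$ at every repetition of every call. Since $v\le1$ and $\eta\ge\varepsilon$, a call has $O(C_0L/\varepsilon^2)$ repetitions. As $K/\varepsilon^2\le T$, the event involves $O(C_0TL^4)$ inequalities.

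Proposition 1 holds conditionally on the history before each experiment. By the sub-Gaussian martingale tail bound, each inequality fails with probability at most $2e^{-C_0L/(2C_1)}$. A large absolute $C_0$ therefore gives $\mathbb P(E)\ge1-1/T$.

**Lemma 4 (Accuracy and Loss of a Comparison).** *Let $\gamma=\max\{|D|,\eta\}$. On $E$, a call to $\mathtt{Compare}$ has error at most $\gamma/100$. If also $G\le5\gamma$, its loss is $O(L\varepsilon^{-2}P)$, where $P$ is the price of its experiment.*

*Proof.* On $E$, the quantity $\max\{|\bar Z_i|,\eta\}$ is within $\mathtt{rad}_i$ of $\gamma$. At stopping, $101\,\mathtt{rad}_i\le\gamma+\mathtt{rad}_i$, which gives the error bound. The call must stop once $\mathtt{rad}_i\le\gamma/102$, so it uses $O(1+vL/\gamma^2)$ repetitions.

Multiply this by the loss in Proposition 1, and use $\varepsilon\le\gamma\le1$ and $m\le1/\varepsilon$:
$$\begin{aligned}
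\text{Crossover:}\quad&\Big(1+\frac L{\gamma^2}\Big)m\gamma\lesssim\frac{L}{\varepsilon^2}\cdot m\varepsilon,\\
\text{Background:}\quad&\Big(1+\frac{Ln}{m\gamma^2}\Big)(1+m\gamma)\lesssim m+\frac{Ln}{m\varepsilon^2}\lesssim\frac L{\varepsilon^2}\cdot\frac nm,\\
\text{Overlay:}\quad&\Big(1+\frac L{m\gamma^2}\Big)\frac mn(1+m\gamma)\lesssim\frac{m^2}n+\frac L{n\varepsilon^2}\lesssim\frac L{\varepsilon^2}\cdot\frac1n,\\
\text{Shuffle:}\quad&\Big(1+\frac L{m\gamma^2}\Big)m\gamma\le m+\frac L\varepsilon\lesssim\frac L{\varepsilon^2}\cdot\varepsilon. \qquad\square
\end{aligned}$$

For a cycle $y$, let $e(y)\ge0$ be the best rate in its scale, over all types, minus $\bar\mu(y)$.

**Lemma 5 (Progress Within a Scale).** *On $E$, if $e(x_I)\le\eta$ before Step 1, then $e(x_I)\le\eta/10$ after it.*

*Proof.* A comparison of $y$ with the old champion has $|D|\le\max\{e(y),\eta\}$. By Lemma 4, the score of $y$ has error at most $\max\{e(y),\eta\}/100$.

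Let $(\kappa,z)$ be a best cycle of the scale. We claim that the search for type $\kappa$ scores some cycle with $e\le0.08\eta$. If the length $z$ is never discarded, it is scored at the end and the claim holds.

Otherwise, consider the step that discards $z$. Let $u$ be the tested length that wins this step and $u'$ the one that loses. Then $u'$ lies between $u$ and $z$, with $|z-u'|\le d\le|u'-u|$.

Abbreviate $e((\kappa,m))$ to $e(m)$. The function $m\bar\mu(\kappa,m)$ is concave on $m\ge1$, because its increments $\mu_\kappa g_\kappa(m)$ are non-increasing. Thus $m\,e(m)$ is convex and nonnegative on $I$, and vanishes at $z$. It follows that
$$u'e(u')\le\tfrac12\,u\,e(u).$$
Since $r<2l$ and $d\ge(r-l)/5$, we have $u/u'\le(r-d)/(l+d)\le3/2$. Hence $e(u')\le\frac34e(u)$. But $u$ scored at least as high as $u'$, so
$$\tfrac14e(u)\le e(u)-e(u')\le\tfrac1{50}\max\{e(u),\eta\}.$$
This forces $e(u)\le0.08\eta$, proving the claim.

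The new champion $y$ has the highest score. Therefore $e(y)\le0.09\eta+\max\{e(y),\eta\}/100$, which gives $e(y)\le\eta/10$. □

**Lemma 6 (Invariant of Algorithm 1).** *Fix a scale $I^*$ containing the length of a cycle of rate $\lambda_N$. On $E$, at the start of phase $\eta$, the scale $I^*$ is active, and every active champion satisfies $e(x_I)\le\eta$ and $\Delta(x_I)\le3\eta$. The same holds at termination, with $\eta$ the first dyadic value below $\varepsilon$.*

*Proof.* The statement holds for $\eta=1$, since rates lie in $[0,1]$. Suppose it holds at the start of phase $\eta$. By Lemma 5, the new champions satisfy $e\le0.1\eta$ and hence $\Delta\le3.1\eta$. The champion of $I^*$ has $\Delta\le0.1\eta$.

By Lemma 4, the scores in Step 2 have error at most $0.031\eta$. The score of $I^*$ is therefore within $0.162\eta$ of the highest, so $I^*$ survives. Every survivor has
$$\Delta\le0.1\eta+\eta+0.062\eta<3\eta/2 .$$
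This proves the statement for $\eta/2$. □

### D.1. Proof of Theorem 2

Work on $E$. By Lemma 6 and its proof, every comparison includes a cycle with $\Delta\le3.1\eta$. Thus $G\le3.1\eta+|D|\le5\gamma$, and Lemma 4 bounds the loss of every call.

Let $P_1$ and $P_2$ bound the prices in Steps 1 and 2. The phases then have total loss $O(L^4\varepsilon^{-2}(KP_1+P_2))$.

If round $T$ interrupts the phases, the loss through round $T$ exceeds this total by at most $2$. Indeed, at most two arms are pulled both by round $T$ and after it. By Lemma 1, the remaining pulls of each have loss at least $-1$, and all later arms have nonnegative loss.

If the phases finish, the final champion has $\Delta\le3\varepsilon$. Repeating it loses at most $3\varepsilon T+4$, including the last incomplete cycle.

Finally, $\mathrm{OPT}_T\le(\lambda_N+2\varepsilon)T$, and the complement of $E$ contributes at most $1$ to the expected regret. Hence
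$$\mathbb E[\mathfrak R(T)]\lesssim\varepsilon T+L^4\varepsilon^{-2}(KP_1+P_2). \tag{6}$$
Since $\varepsilon T=\Phi$, it remains to check that $KP_1+P_2\lesssim\varepsilon^3T$.

*Usage ageing.* Shuffle gives $P_1=P_2=\varepsilon$, and $\varepsilon^2T=K$.

*No recall.* Crossover gives $P_1=P_2=\min\{M\varepsilon,1\}$. By the definition of $\Phi$, either $\varepsilon^2T=KM$ or $\varepsilon^3T=K$.

*Calendar ageing.* Lengths within a scale differ by a factor below $2$. By (3) and the remark after it, we may take
$$P_1=\min\{M\varepsilon,\sqrt{2\varepsilon}\},\qquad P_2=\min\{M\varepsilon,\varepsilon^{1/3}\}.$$
The first term in $\Phi$ ensures that $\varepsilon^2T\ge KM$ or $\varepsilon^{5/2}T\ge K$. Either gives $KP_1\lesssim\varepsilon^3T$. The second term ensures that $\varepsilon^2T\ge M$ or $\varepsilon^{8/3}T\ge1$. Either gives $P_2\le\varepsilon^3T$.

In all three settings, (6) is $O(\Phi L^4)$. □
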